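# The price of composition in non-convex stochastic optimization under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the oracle complexity of finding an $\epsilon$-stationary point of a smooth non-convex composition of two expectations under heavy-tailed noise. Both layers are Lipschitz, and the errors of the sampled inner values, inner Jacobians and outer gradients have uniformly bounded $p$th moments, $p\in(1,2]$. The samples are smooth in the mean of order $q\in[p,\infty]$, and sampled Jacobians are measured in the Frobenius norm. Put $r=p/(p-1)$ and $\gamma(a)=\max\{3,r,2+r/a\}$. With known parameters and unrestricted dimensions, the complexity is $\Theta(\epsilon^{-\gamma(\bar q)})$, where $\bar q$ is the harmonic mean of $p$ and $q$. The exception is one curve of pairs $(p,q)$, on which our bounds differ by a factor $\sqrt{\log(1/\epsilon)}$. Single-level problems can be solved with the exponent $\gamma(q)$. We conclude that composition is polynomially harder than single-level optimization exactly when $q>p$ and $|3/p-2|<1/q$. Under mean-squared smoothness this covers every $p\in(6/5,2)$. The separation persists for a fixed, known, convex outer function of finitely many variables.

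**Keywords:** Heavy-tailed noise, stochastic compositional optimization, oracle complexity, lower bounds, variance reduction

## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\ \Psi(x):=F(G(x)),\qquad G(x)=\mathbb E[g(x;\phi)]\in\mathbb R^n,\qquad F(y)=\mathbb E[f(y;\xi)],\tag{P}$$

where $g(\cdot;\phi)$ and $f(\cdot;\xi)$ are continuously differentiable and possibly non-convex. An algorithm observes $g(x;\phi)$, $\nabla g(x;\phi)$ and $\nabla f(y;\xi)$. Single-level stochastic optimization (SO) is the special case $g(x;\phi)=x$.

Two indices describe the noise. The errors of the three observations have bounded $p$th moments, with $p\in(1,2]$. The maps $\nabla g$ and $\nabla f$ are Lipschitz in the mean of order $q\in[p,\infty]$. Thus $q=2$ is the standard mean-squared smoothness, and $q=\infty$ is uniform smoothness. The following examples show why $q$ can exceed $p$.

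**Example 1.1 (Policy evaluation).** Let $\phi=(s,R,s')$ be a transition in a finite Markov reward process with discount $\beta$. Let the value model $V_x(s)$ be bounded, together with its first two derivatives in $x$. Take $g(x;\phi)=(R+\beta V_x(s')-V_x(s))e_s$ and let $F$ be a Huber loss. The tail of the reward $R$ determines $p$, while $q=\infty$.

**Example 1.2 (Shocks of random height and width).** Let $g(x;\phi)=A\,\psi(x/W)$, where $\psi$ is a smooth bump and $\phi=(A,W)$ with $W\geqslant1$. The moment conditions ask for $A\in L^p$ and $A/W^2\in L^q$. If large shocks tend to be broad, then $q>p$ is possible even when the Jacobian has infinite variance.

A central question about (P) is whether it is harder than SO. The known rates suggest that it is not, with either finite or infinite variance. We show that the answer depends on $(p,q)$, and we give it for every pair in the above range. Throughout,

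$$r=\frac p{p-1},\qquad \frac1{\bar q}=\frac12\Big(\frac1p+\frac1q\Big),\qquad \gamma(a)=\max\Big\{3,\ r,\ 2+\frac ra\Big\},\qquad \bar\gamma=\gamma(\bar q).\tag{1}$$

### 1.1 Related work

For finite variance, the study of (P) by Wang et al. [17] was followed by methods of complexity $\mathcal O(\epsilon^{-4})$ [11, 4] and, with variance reduction, $\mathcal O(\epsilon^{-3})$ [20]. Both orders equal the single-level lower bounds of Arjevani et al. [1]. Zhang and Lan [21] proved that a non-smooth outer layer can make strongly convex problems harder. We know of no earlier polynomial separation of smooth non-convex SCO from SO.

For SO with heavy tails, the optimal order without smoothness of the samples is $\epsilon^{-2-r}$ [19, 14]. Liu et al. [15] obtained $\tilde{\mathcal O}(\epsilon^{-1-r})$ for uniformly smooth samples. Fradin et al. [10] separated the two indices and found the order $\epsilon^{-r}+\epsilon^{-2-r/q}$ for $q\leqslant2$. Their lower bound concerns zero-respecting algorithms, and [22] treats arbitrary query points.

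The closest work is that of Han et al. [13], who studied (P) with heavy tails and $q=p$. Their method NSCG-S has complexity $\mathcal O(\epsilon^{-1-r})$, which again equals the single-level order. Chayti and Fakhouri [3] give upper bounds for a constrained compositional problem with different moment orders for values and Jacobians.

### 1.2 Challenges

- The inner value must be tracked, so the moments of the increments of $g$ matter. The assumptions directly supply only $p$ moments. We show that the increments in fact have tails of order $\bar q$. Since $\bar q$ can exceed 2, we also need an estimator that benefits from more than two moments.
- A reduction from SO cannot prove a separation. The hard instance must hide its information in the *values* of $g$. The noise then has to vary over long distances, while a Lipschitz outer function can turn a small hidden value into a comparable slope only over a short distance. This requires a construction with two length scales.

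### 1.3 Contributions

Under Assumptions 1–4 below, with known parameters and unrestricted dimensions, we prove the following.

1. The oracle complexity of (P) is $\Theta(\epsilon^{-\bar\gamma})$ (Theorems 1 and 2). On the curve $3/p+1/q=2$, $p<2$, the upper bound has an additional factor $\sqrt{\log(1/\epsilon)}$. The lower bound covers all randomized algorithms, including those that return to old samples. The exponent improves on that of [13] whenever $p<2$ and $q>p$.
2. SCO is polynomially harder than SO exactly in the region
$$\mathcal R=\{(p,q):\ q>p,\ \ |3/p-2|<1/q\}\tag{2}$$
(Corollary 1). Any fixed number of further layers leaves the exponent unchanged (Remark 1).
3. In $\mathcal R$, the separation holds even for a known convex Huber-type outer function whose number of variables depends only on $(p,q)$ (Theorem 3).

**Table 1:** Exponent of $1/\epsilon$ under mean-squared smoothness ($q=2$).

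| Problem and result | General $p$ | $p=2$ | $p=3/2$ | $p=4/3$ | $p=6/5$ |
|---|---|---|---|---|---|
| SO [10] | $\max\{r,\,2+r/2\}$ | 3 | 7/2 | 4 | 6 |
| SCO, upper bound [13] | $1+r$ | 3 | 4 | 5 | 7 |
| SCO, tight (Theorems 1, 2) | $\max\{r,\,3/2+3r/4\}$ | 3 | 15/4 | 9/2 | 6 |

### 1.4 Notations and organization

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|X\|_{L^s}$ for the $L^s$ norm of $\|X\|$. We set $\operatorname{sgn}(v)=v/\|v\|$ and $\operatorname{sgn}(0)=0$. The projection onto the unit ball is $\Pi$. The Huber function is $\operatorname{hub}(t)=t^2/2$ for $0\leqslant t\leqslant1$ and $t-1/2$ for $t>1$. Unless stated otherwise, positive constants $c,C$ depend only on the moment indices and may change from line to line.

Section 2 gives the assumptions and the oracle model. Sections 3 and 4 prove the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

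## 2 Preliminaries

All sample functions are jointly measurable, and all problem constants are normalized to one.

**Assumption 1** *$\Psi(0)-\inf\Psi\leqslant1$.*

**Assumption 2** *$F$ and $G$ are differentiable and $1$-Lipschitz.*

**Assumption 3** *At every point, $g$, $\nabla g$ and $\nabla f$ are unbiased for $G$, $\nabla G$ and $\nabla F$, and each of the three errors has $L^p$ norm at most $1$.*

**Assumption 4** *For all $x,x',y,y'$,*
$$\|\nabla g(x;\phi)-\nabla g(x';\phi)\|_{L^q}\leqslant\|x-x'\|,\qquad\|\nabla f(y;\xi)-\nabla f(y';\xi)\|_{L^q}\leqslant\|y-y'\|.$$

It follows that $\nabla F$ and $\nabla G$ are 1-Lipschitz, and that $\nabla\Psi$ is 2-Lipschitz. The normalization loses nothing. If the assumptions hold with $K\geqslant1$ in place of 1, then

$$g/K\quad\text{and}\quad f(K\,\cdot)/K^3\tag{3}$$

satisfy them as stated, with objective $\Psi/K^3$.

For $q=p$ these are the assumptions of [13], except that [13] measures sampled Jacobians in the operator norm. The two conventions differ by at most a factor $\sqrt n$ in the constants. Our lower bounds hold under both, and our upper bounds are dimension-free under ours.

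**Oracle model.** An i.i.d. sequence $(\phi_i,\xi_i)_{i\geqslant1}$ is drawn and kept hidden. A call either submits $(i,x)$ and receives $g(x;\phi_i)$ and $\nabla g(x;\phi_i)$, or submits $(i,y)$ and receives $\nabla f(y;\xi_i)$. Calls may be adaptive and randomized. Indices may be repeated, and every call is counted.

Let $N_{\rm SCO}(\epsilon)$ be the least budget of calls with which some algorithm returns $\hat x$ satisfying $\mathbb E\|\nabla\Psi(\hat x)\|\leqslant\epsilon$ on every problem, of any dimensions, that obeys Assumptions 1–4. Define $N_{\rm SO}(\epsilon)$ in the same way for the problems with $g(x;\phi)=x$.

## 3 Algorithm framework

We use the normalized compositional framework of Han et al. [13], with the outer gradient estimate projected onto the unit ball.

**Algorithm 1**

*Require:* step size $\alpha>0$, horizon $T$, and $x_1=0$.

1. For $t=1,\dots,T$, obtain estimates $g_t,\nabla g_t,\nabla f_t$ of $G(x_t),\nabla G(x_t),\nabla F(g_t)$, and set
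$$x_{t+1}=x_t-\alpha\operatorname{sgn}\big(\nabla g_t^\top\Pi(\nabla f_t)\big).$$
2. Return $\hat x$ chosen uniformly from $x_1,\dots,x_T$.

The analysis of normalized steps rests on the standard inequality (see, e.g., [5])

$$\langle e,\operatorname{sgn}(v)\rangle\geqslant\|v\|-\|v-e\|\geqslant\|e\|-2\|v-e\|.\tag{4}$$

The next lemma is a variant of [13, Lemma 1].

**Lemma 1** *Suppose Assumptions 1–4 hold, and let $\mathcal E_t=\|g_t-G(x_t)\|+\|\nabla g_t-\nabla G(x_t)\|+\|\nabla f_t-\nabla F(g_t)\|$. Then*
$$\mathbb E\|\nabla\Psi(\hat x)\|\leqslant\frac1{\alpha T}+\alpha+\frac2T\sum_{t=1}^T\mathbb E[\mathcal E_t].$$

*Proof.* We have
$$\nabla g_t^\top\Pi(\nabla f_t)-\nabla\Psi(x_t)=(\nabla g_t-\nabla G(x_t))^\top\Pi(\nabla f_t)+\nabla G(x_t)^\top\big(\Pi(\nabla f_t)-\nabla F(G(x_t))\big).$$
The operator norm of $\nabla G$ is at most 1, the map $\Pi$ is non-expansive and fixes $\nabla F(g_t)$, and $\nabla F$ is 1-Lipschitz. So this vector has norm at most $\mathcal E_t$. Smoothness and (4) give
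$$\Psi(x_{t+1})\leqslant\Psi(x_t)-\alpha\|\nabla\Psi(x_t)\|+2\alpha\mathcal E_t+\alpha^2.$$
Summing over $t$ proves the claim. □

## 4 A variance-reduced method with size-dependent memory

All three estimates will come from one tracking procedure, which applies to the following random maps.

**Definition 1** *Let $a\in[p,\infty)$. A random map $Z(w;\omega)$ between Euclidean spaces is $a$-regular if its mean $\mu$ is $1$-Lipschitz, $\|Z(w;\omega)-\mu(w)\|_{L^p}\leqslant1$ for all $w$, and every difference quotient $D=\|Z(w;\omega)-Z(w';\omega)\|/\|w-w'\|$ satisfies*
$$\|D\|_{L^p}\leqslant2,\qquad\mathbb P(D>t)\leqslant(15/t)^a\quad\text{for all }t>0.$$

For an accuracy parameter $\delta\in(0,1)$, put
$$\tau=\delta^{-1/(p-1)},\qquad \ell_a(\delta)=\begin{cases}\sqrt{\log(e/\delta)}&\text{if }a=r>2,\\1&\text{otherwise.}\end{cases}$$

We begin with three technical lemmas.

**Lemma 2** *([14, Lemma 10]) Let $s\in(1,2]$. A martingale difference sequence $M_1,\dots,M_k$ in a Euclidean space, with finite $s$th moments, satisfies $\mathbb E\|\sum_jM_j\|^s\leqslant2\sum_j\mathbb E\|M_j\|^s$.*

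For adapted $Y_j$, centering costs a factor at most $2^s$. Hence

$$\mathbb E\Big\|\sum_j\big(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]\big)\Big\|^s\leqslant8\sum_j\mathbb E\|Y_j\|^s.\tag{5}$$

The harmonic mean enters through the next lemma. It is a weak-type analogue of the Gagliardo–Nirenberg inequality [16], with integrability measured over the sample rather than over space.

**Lemma 3** *Under Assumptions 2–4, the map $g$ is $\bar q$-regular. The maps $\nabla g$ and $\nabla f$ are $a$-regular for every finite $a\in[p,q]$.*

*Proof.* The second statement follows from Markov's inequality. For the first, fix $x'=x+hv$ with $h>0$ and $\|v\|=1$. For $R>0$ let
$$Q_R=\frac{g(x+Rv;\phi)-g(x;\phi)}R=\int_0^1\nabla g(x+sRv;\phi)v\,ds,$$
so that $D=\|Q_h\|$. The assumptions and Minkowski's inequality give $\|D\|_{L^p}\leqslant2$ and
$$\|\mathbb EQ_R\|\leqslant1,\qquad\|Q_R-\mathbb EQ_R\|_{L^p}\leqslant2/R,\qquad\|Q_h-Q_R\|_{L^q}\leqslant|R-h|.$$
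Comparing $Q_h$ with $Q_{\max\{h,R\}}$, we obtain for every $R>0$ a bound
$$D\leqslant1+D_1+D_2,\qquad\|D_1\|_{L^p}\leqslant2/R,\qquad\|D_2\|_{L^q}\leqslant R.$$
Given $t\geqslant1$, take $R=t^{1-\bar q/q}$. Then $\mathbb P(D_2>t)\leqslant t^{-\bar q}$, and this probability is zero if $q=\infty$. Since $Rt=t^{\bar q/p}$, we also have $\mathbb P(D_1>t)\leqslant4t^{-\bar q}$. Thus $\mathbb P(D>3t)\leqslant5t^{-\bar q}$. The same bound is trivial for $t<1$, and it implies the required tail estimate. □

**Lemma 4** *For each $a\in[p,\infty)$ there is $s\in(1,2]$ with the following property. Let $D,Y\geqslant0$ satisfy $\|D\|_{L^p}\leqslant4$, $\mathbb P(D>t)\leqslant(30/t)^a$ for all $t>0$, and $\mathbb EY^p\leqslant M$, where $M\geqslant1$. Then*
$$\delta^{-2}\,\mathbb E\big[D^s\min\{Y,\tau\}^{2-p}\big]\leqslant CM\big(\ell_a(\delta)\,\delta^{2-\gamma(a)}\big)^s.$$

*Proof.* If $p=2$, take $s=2$ and use $\gamma(a)\geqslant3$.

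Let $p<2$, so that $r>2$. Take $s=2$ if $a>2$. Otherwise fix $s$ with $\max\{1,2a/r\}<s<a$. In both cases $s<a$, so every event $A$ satisfies
$$\mathbb E[D^s\mathbf 1_A]\leqslant\int_0^\infty st^{s-1}\min\{\mathbb P(A),(30/t)^a\}\,dt\leqslant C\,\mathbb P(A)^{1-s/a}.$$
Since $\mathbb P(Y>t)\leqslant Mt^{-p}$, it follows that
$$\mathbb E\big[D^s\min\{Y,\tau\}^{2-p}\big]=(2-p)\int_0^\tau t^{1-p}\,\mathbb E[D^s\mathbf 1_{Y>t}]\,dt\leqslant C+CM\int_1^\tau t^{(p-1)(sr/a-2)}\frac{dt}t.$$
If $sr/a\ne2$, multiplying by $\delta^{-2}$ gives at most $CM\delta^{-\max\{2,sr/a\}}$. Our choice of $s$ ensures that $\max\{2,sr/a\}\leqslant s(\gamma(a)-2)$. If $sr/a=2$, then $s=2$ and $a=r$, and the last integral is $\log\tau\leqslant C\ell_a(\delta)^2$. □

### 4.1 The tracking procedure

For integers $i\geqslant0$ define

$$R_i(z)=\big(t-i\delta^2t^{p-1}\big)_+\operatorname{sgn}(z),\qquad t=\min\{\|z\|,\tau\}.\tag{6}$$

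The vector $R_i(z)$ is what remains of an observation $z$ at age $i$. An observation of size $t\leqslant\tau$ is remembered for $\delta^{-2}t^{2-p}$ steps, so large observations are averaged over longer windows.

**Algorithm 2** (tracking $\mu(w_t)$ along a path $w_1,w_2,\dots$)

*Require:* a random map $Z$, and parameters $\delta$ and $\eta$.

1. Draw three independent copies of $Z(w_1;\omega)$, and let $c_1$ be a member of a closest pair. Set $w_0=w_1$ and $c_0=c_1$.
2. For $t=1,\dots,T$, report $c_t$, draw a fresh $\omega_t$, and compute
$$A_t=Z(w_t;\omega_t)-c_t,\qquad A_t'=Z(w_{t-1};\omega_t)-c_{t-1},$$
$$m_t=\sum_{j=1}^t\big(R_{t-j}(A_j)-R_{t-j+1}(A_j')\big),\qquad c_{t+1}=c_t+2\eta\operatorname{sgn}(m_t).$$

Evaluating one sample at two consecutive points is the device of SPIDER [9]. With the linear maps $R_i(z)=(1-\beta)^iz$, the formula for $m_t$ would be the STORM estimator [6]. Releasing a large observation gradually is related to U-Clip [8].

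**Lemma 5** *For all $z,z'$ and $s\geqslant1$:*

(a) $\|z-R_0(z)\|\leqslant\delta\|z\|^p$;

(b) $\sum_{i\geqslant1}\|R_i(z)\|\leqslant\delta^{1-\max\{3,r\}}(1+\|z\|^p)$;

(c) $\sum_{i\geqslant0}\|R_i(z)-R_{i+1}(z)\|^2\leqslant\delta^2\|z\|^p$;

(d) $\sum_{i\geqslant1}\|R_i(z)-R_i(z')\|^s\leqslant\delta^{-2}\|z-z'\|^s\min\{Y,\tau\}^{2-p}$, *where* $Y=\max\{\|z\|,\|z'\|\}$.

*Proof.* Let $t=\min\{\|z\|,\tau\}$. Part (a) follows from $\|z\|\mathbf 1_{\|z\|>\tau}\leqslant\tau^{1-p}\|z\|^p$.

At most $\delta^{-2}t^{2-p}$ indices $i\geqslant1$ have $R_i(z)\neq0$. So the sum in (b) is at most
$$\delta^{-2}t^{3-p}\leqslant\delta^{-2}\max\{1,\tau^{3-2p}\}(1+\|z\|^p).$$
This proves (b), because $\delta^{-2}\tau^{3-2p}=\delta^{1-r}$.

The norms in (c) are each at most $\delta^2t^{p-1}$, and they sum to $t$. This proves (c).

For (d), by the same count of indices, it suffices to show that $R_i$ is 1-Lipschitz. Write $R_i(z)=\varphi(\|z\|)\operatorname{sgn}(z)$. Where $\varphi(t)>0$ and $t<\tau$, we have $\varphi'(t)=1-(p-1)i\delta^2t^{p-2}\in[0,1]$. Thus $\varphi$ is nonnegative and 1-Lipschitz, with $\varphi(0)=0$. If $\vartheta$ is the angle between $z$ and $z'$, then
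$$\|z-z'\|^2=(\|z\|-\|z'\|)^2+2\|z\|\|z'\|(1-\cos\vartheta).$$
Applying $\varphi$ to the two norms increases neither term. □

**Lemma 6** *Let $Z$ be $a$-regular. Suppose that $w_t$ is determined before $\omega_t$ is drawn, that $w_1$ is determined before the initial samples, and that $\|w_{t+1}-w_t\|\leqslant\eta$. There is $c_0=c_0(p,a)\in(0,1]$ such that, if*
$$T\geqslant\ell_a(\delta)\,\delta^{-\gamma(a)}\qquad\text{and}\qquad0<\eta\leqslant\frac{c_0}{\delta T},$$
*then Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|c_t-\mu(w_t)\|\leqslant\frac C{\eta T}.$$

Here and below $c_0$ denotes this constant. The center at time zero in Algorithm 2 is just $c_1$.

*Proof.* Let $e_t=\mu(w_t)-c_t$ and $M=1+\max_{t\leqslant T}\mathbb E\|e_t\|^2$. Let $\mathcal F_{j-1}$ contain everything determined before $\omega_j$ is drawn.

*Initialization.* Suppose two of the three initial samples lie within distance $u$ of $\mu(w_1)$. A closest pair then contains one of them and has diameter at most $2u$. Therefore $\mathbb P(\|e_1\|>3u)\leqslant3u^{-2p}$, and $\mathbb E\|e_1\|^2\leqslant C$ because $p>1$. Since $\|e_{t+1}-e_t\|\leqslant3\eta$, the number $M$ is finite. Also $\mathbb E\|A_j\|^p+\mathbb E\|A_j'\|^p\leqslant CM$.

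*Error of $m_t$.* Put $\bar R_{i,j}=\mathbb E[R_i(A_j)\mid\mathcal F_{j-1}]$ for $j\geqslant1$, and $\bar R_{i,0}=\bar R_{i,1}$. Then $\mathbb E[R_i(A_j')\mid\mathcal F_{j-1}]=\bar R_{i,j-1}$. The $j$th summand of $m_t$ thus has conditional mean $\bar R_{t-j,j}-\bar R_{t-j+1,j-1}$. These means telescope, so

$$m_t-e_t=(\bar R_{0,t}-e_t)-\bar R_{t,0}+X_t+X_t'.\tag{7}$$

Here $X_t$ and $X_t'$ are the sums over $j\leqslant t$ of the conditionally centered versions of
$$R_{t-j}(A_j)-R_{t-j+1}(A_j)\qquad\text{and}\qquad R_{t-j+1}(A_j)-R_{t-j+1}(A_j'),$$
respectively.

Since $e_t=\mathbb E[A_t\mid\mathcal F_{t-1}]$, Lemma 5(a) gives $\mathbb E\|\bar R_{0,t}-e_t\|\leqslant C\delta M$. Lemma 5(b) and $T\geqslant\delta^{-\max\{3,r\}}$ give $T^{-1}\sum_t\mathbb E\|\bar R_{t,0}\|\leqslant C\delta M$.

For $X_t$, apply (5), exchange the sums over $t$ and $j$, and use Lemma 5(c). This gives
$$\frac1T\sum_t\mathbb E\|X_t\|^2\leqslant\frac8T\sum_j\delta^2\,\mathbb E\|A_j\|^p\leqslant C\delta^2M.$$

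For $X'_t$, let $D_j=\|A_j-A_j'\|/\eta$ and $Y_j=\max\{\|A_j\|,\|A_j'\|\}$. Given $\mathcal F_{j-1}$, the variable $D_j$ is at most 2 plus a difference quotient of $Z$. Hence it satisfies the hypotheses of Lemma 4. With the exponent $s$ of that lemma, (5) and Lemma 5(d) give
$$\frac1T\sum_t\mathbb E\|X_t'\|^s\leqslant\frac{8\eta^s}T\sum_j\delta^{-2}\,\mathbb E\big[D_j^s\min\{Y_j,\tau\}^{2-p}\big]\leqslant CM\big(\eta\,\ell_a(\delta)\,\delta^{2-\gamma(a)}\big)^s\leqslant CM\delta^s.$$
By (7), Jensen's inequality and $M\geqslant1$,

$$\frac1T\sum_{t=1}^T\mathbb E\|m_t-e_t\|\leqslant C\delta M,\tag{8}$$

where $C$ does not depend on the choice of $c_0\leqslant1$.

*Error of $c_t$.* We have $e_{t+1}=e_t+\mu(w_{t+1})-\mu(w_t)-2\eta\operatorname{sgn}(m_t)$, taking $w_{T+1}=w_T$ at the last step. By (4),

$$\|e_{t+1}\|^2\leqslant\|e_t\|^2-2\eta\|e_t\|+8\eta\|m_t-e_t\|+9\eta^2.\tag{9}$$

Sum (9) up to any time, and use (8), $\eta T\delta\leqslant c_0$ and $\eta\leqslant\delta$. This yields $M\leqslant C+Cc_0M$, so $M\leqslant C$ when $c_0$ is small enough. Summing (9) up to $T$ now gives $2\eta\sum_t\mathbb E\|e_t\|\leqslant C$. □

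### 4.2 Oracle complexity

**Theorem 1 (upper bounds)** *Let $p\in(1,2]$, $q\in[p,\infty]$ and $\epsilon\in(0,1)$. Under Assumptions 1–4,*
$$N_{\rm SCO}(\epsilon)\leqslant C\,\ell_{\bar q}(\epsilon)\,\epsilon^{-\gamma(\bar q)},\qquad N_{\rm SO}(\epsilon)\leqslant C\,\ell_q(\epsilon)\,\epsilon^{-\gamma(q)}.$$

*Proof.* Set $a=\bar q$, $T=\lceil\ell_a(\delta)\delta^{-\gamma(a)}\rceil$ and $\alpha=c_0/(2\delta T)$. Run Algorithm 1 with three copies of Algorithm 2, each using its own samples. The first two track $g$ and $\nabla g$ along $(x_t)$ with $\eta=\alpha$, and report $g_t$ and $\nabla g_t$. Since $\|g_{t+1}-g_t\|\leqslant2\alpha$, the third can track $\nabla f$ along $(g_t)$ with $\eta=2\alpha$. It reports $\nabla f_t$.

All three maps are $\bar q$-regular by Lemma 3. Lemmas 1 and 6 give
$$\mathbb E\|\nabla\Psi(\hat x)\|\leqslant\frac C{\alpha T}+\alpha\leqslant C\delta,$$
using at most $6T+9$ calls. Taking $\delta$ to be a small constant multiple of $\epsilon$ proves the first bound.

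For SO, use the exact values $g_t=x_t$ and $\nabla g_t=I$. Only the third tracker is needed, so we may take $a=q$, or $a=2r$ if $q=\infty$. □

The factor $\ell_{\bar q}$ differs from 1 only when $3/p+1/q=2$ and $p<2$, which forces $q>2$. For $q=p$ the first bound is that of [13]. For $q\leqslant2$ the second is that of [10].

**Remark 1 (more layers)** The first bound holds for any fixed depth $L\geqslant2$, with a constant depending on $L$, if every inner layer satisfies the conditions imposed on $g$. At layer $l$, track the value and the Jacobian along the value estimates of layer $l-1$, with $\eta=2^{l-1}\alpha$ and $\alpha=c_0/(2^{L-1}\delta T)$. The last layer needs no value estimate. Project each Jacobian estimate onto the operator-norm unit ball and multiply the results. Telescoping the product bounds the gradient error by $L$ times the sum of the tracking errors. Since $\nabla\Psi$ is $L$-Lipschitz, the preceding proof applies. The lower bound of Theorem 2 extends to depth $L$ by inserting identity layers.

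## 5 Lower bounds

The exponent has a simple explanation. Hide a vector of size $\delta$ in an event of probability $\theta=\delta^r$, which is as rare as the $p$th moment permits, and switch this noise on over a distance $\lambda$. If the vector is hidden in a gradient, Assumption 4 requires $\lambda\gtrsim\delta\theta^{1/q-1}$. If it is hidden in an inner value, the requirement is only $\lambda^2\gtrsim\delta\theta^{1/q-1}$. A descent path of length $1/\delta$ has room for $1/(\delta\lambda)$ hidden vectors, and each costs $1/\theta$ calls to find.

Our construction builds on the chain of Carmon et al. [2] and on the rare-event oracle and smooth progress indicator of Arjevani et al. [1]. Moving the active link of a chain into another layer is also used in bilevel lower bounds [12, 18]. What is specific to the present problem is the alternation of long and short links, with noise that depends only on the long ones.

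### 5.1 The hard instance

In this subsection and the next, $C$ denotes an absolute constant. Assume $\bar\gamma>r$, and let $\delta$, $\rho$ and the integer $m$ satisfy

$$0<\delta\leqslant\tfrac18,\qquad0<\rho\leqslant\tfrac12,\qquad4\leqslant m\leqslant1/\delta,\qquad\rho^m\leqslant\delta^{4\bar\gamma+8}.\tag{10}$$

We choose a length $\lambda$ and an unbiased noisy copy $\tilde u$ of a unit vector $u\in\mathbb R^m$ as follows.

- **Case I: $\bar\gamma>3$.** Here $\bar\gamma=(3+r+r/q)/2$. Let $\theta=\delta^r$ and $\tilde u=\iota u/\theta$, where $\iota$ is Bernoulli with mean $\theta$. Let $\lambda=\delta^{(1-r+r/q)/2}=\delta^{\bar\gamma-r-1}$.
- **Case II: $\bar\gamma=3$.** Let $\tilde u=v/\delta$, where $v$ has density $1+m\delta\langle u,v\rangle$ relative to the uniform law on the unit sphere. Let $\lambda=1$. Similar randomizations are used in local privacy [7].

Put $J=\lfloor1/(\delta\lambda)\rfloor\geqslant1$. In both cases $\mathbb E\tilde u=u$ and, using $q\geqslant p$,

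$$\lambda\geqslant1,\qquad\delta\lambda J\leqslant1,\qquad\delta\|\tilde u\|_{L^p}\leqslant1,\qquad\delta\|\tilde u\|_{L^q}\leqslant\lambda^2.\tag{11}$$

Write $x=(x_1,\dots,x_{2J})$ with blocks $x_j\in\mathbb R^m$, and fix unit vectors $u_1,\dots,u_{2J}$. Let $\lambda_j=\lambda$ for odd $j$ and $\lambda_j=1$ for even $j$, and put $z_j=x_j/\lambda_j$. We say that $x$ *reaches* $j$ if $\|z_j-u_j\|\leqslant\rho$.

Fix a smooth non-increasing $\sigma:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Define $\psi_0=1$ and
$$\psi_j=\sigma(4\|z_j-u_j\|/\rho),\qquad\bar\psi_j=\sigma(2\|z_j-u_j\|/\rho),\qquad\chi(z)=\sigma(\|z\|/2),$$
$$Q(z)=\operatorname{hub}\big((\|z\|-1)_+\big),\qquad b(z,u)=\chi(z)\big(13-\tfrac12\|z-u\|^2\big)\in[0,13].$$
The chain is
$$H(x)=\sum_{j=1}^{2J}\lambda_j\big[Q(z_j)-\psi_{j-1}^2\,b(z_j,u_j)\big].$$

From now on $k$ ranges over the even indices. Define
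$$\nu_k(x)=\psi_{k-1}\;\sigma\Big(2\sum_{j>k,\ j\text{ odd}}\bar\psi_j^2\Big),\qquad B(x)=\sum_k\nu_k(x)\chi(x_k)x_k,\qquad U(x)=\sum_k\nu_k(x)u_k,$$
$$h(x)=\delta H(x)-\tfrac12\|B(x)-\delta U(x)\|^2.$$
A sample $\phi=(\tilde u_k)_k$ consists of independent noisy copies of the $u_k$. We put $\tilde U(x;\phi)=\sum_k\nu_k(x)\tilde u_k$.

The *level-$k$ version* of any of these functions is obtained by replacing $\psi_j$ and $\bar\psi_j$ by zero for all $j\geqslant k$.

**Lemma 7** *The following statements hold.*

(a) *$H(0)-\inf H\leqslant26/\delta$. If $x$ does not reach $2J$, then $\|\nabla H(x)\|\geqslant\rho/4$.*

(b) *At each point, all but at most one of the $\nu_k$ vanish together with their gradients. Moreover $\|\nabla\nu_k\|\leqslant C/(\rho\lambda)$, and $\nabla\nu_k$ is $C/(\rho\lambda)^2$-Lipschitz.*

(c) *In operator norm, the Jacobians of $\delta H$, $B$, $U$ and $h$ are bounded by $C\rho^{-2}$ and are $C\rho^{-2}$-Lipschitz. In Frobenius norm,*
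$$\|\delta\tilde U(x)\|_{L^p}\leqslant1,\qquad\|\delta\nabla\tilde U(x)\|_{L^p}\leqslant\frac C\rho,\qquad\|\delta\nabla\tilde U(x)-\delta\nabla\tilde U(x')\|_{L^q}\leqslant\frac C{\rho^2}\|x-x'\|.$$

(d) *If $x$ reaches no index $j\geqslant k$, then $h$, $B$, $\tilde U$ and all the weights agree near $x$ with their level-$k$ versions. These versions are determined by $u_1,\dots,u_{k-1}$ and $\tilde u_2,\tilde u_4,\dots,\tilde u_k$.*

*Proof.* (a) We have $H(0)\leqslant0$ and $H\geqslant-26\lambda J$. If $x$ does not reach $2J$, let $j$ be the first index with $\|z_j-u_j\|>\rho/4$. Then $\psi_{j-1}=1$, and
$$\nabla_{x_j}H=\nabla Q(z_j)+\chi(z_j)(z_j-u_j)-\big(13-\tfrac12\|z_j-u_j\|^2\big)\nabla\chi(z_j)-\frac{\lambda_{j+1}}{\lambda_j}b(z_{j+1},u_{j+1})\nabla_{z_j}\psi_j^2,$$
where the last term is absent if $j=2J$.

Let $e=\operatorname{sgn}(z_j-u_j)$. With their signs, the second and fourth terms are nonnegative multiples of $e$. The first and third are nonnegative multiples of $z_j$, and vanish unless $\|z_j\|\geqslant1$, in which case $\langle z_j,e\rangle\geqslant0$. So every term has a nonnegative inner product with $e$. If $\|z_j\|\leqslant2$, the second term contributes at least $\rho/4$. Otherwise the first contributes at least $(\|z_j\|-1)/(\|z_j\|+1)\geqslant1/3$.

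(b) If $\nu_k(x)\ne0$, then $\bar\psi_{k-1}=1$, which forces $\nu_{k'}(x)=0$ for every even $k'<k$. A smooth nonnegative function has zero gradient at its zeros. This proves the first claim.

Let $S$ be the sum in the definition of $\nu_k$. Its summands depend on distinct blocks. Hence $\|\nabla_zS\|^2\leqslant C\rho^{-2}S$, and the Hessian of $S$ in $z$ has operator norm at most $C\rho^{-2}$. The derivatives of $\sigma(2S)$ vanish when $S>1$. So the first two derivatives of $\nu_k$ in $z$ are bounded by $C\rho^{-1}$ and $C\rho^{-2}$. Finally, $\nu_k$ depends only on odd blocks, for which $z_j=x_j/\lambda$.

(c) The gradient of each summand of $H$ has bound and Lipschitz constant at most $C\lambda\rho^{-2}$. Together with $\delta\lambda J\leqslant1$, this proves the claim for $\delta H$.

By (b), at most one term of $B$, $U$ or $\tilde U$ contributes at a point. At most two contribute when two points are compared, and their indices do not depend on the sample. Thus $B$ and $U$ have Jacobians bounded by $C\rho^{-1}$ with Lipschitz constants $C\rho^{-2}$. Since $\|B-\delta U\|\leqslant5$, the claim for $h$ follows. The terms of $\nabla\tilde U$ are the rank-one matrices $\tilde u_k\nabla\nu_k^\top$, so (b) and (11) give the three moment bounds.

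(d) The first claim holds because $\psi_j=\bar\psi_j=0$ near $x$ for all $j\geqslant k$. At level $k$, we have $\nu_k=\psi_{k-1}$, all later weights vanish, and at most one weight is nonzero at each point. The vectors $u_j$ with $j>k$ no longer appear. It remains to check that $u_k$ cancels from
$$h=\delta H-\tfrac12\|B\|^2+\delta\sum_{k'}\nu_{k'}^2\chi(x_{k'})\langle u_{k'},x_{k'}\rangle-\tfrac{\delta^2}2\sum_{k'}\nu_{k'}^2.$$
Since $\|u_k\|=1$, the only term of $\delta H$ involving $u_k$ is $-\delta\psi_{k-1}^2\chi(x_k)\langle u_k,x_k\rangle$. It cancels the term $k'=k$ of the first sum. □

### 5.2 The information in the oracle

We allow the algorithm a stronger oracle. A call $(i,x)$ returns the values and first derivatives at $x$ of $h$, $B$, all the $\nu_k$, and $\tilde U(\cdot;\phi_i)$.

**Lemma 8** *Suppose $\bar\gamma>r$ and (10) holds. For every randomized algorithm making $N\leqslant\delta^{-\bar\gamma}/32-1$ such calls, there are $u_1,\dots,u_{2J}$ for which its output satisfies $\mathbb E\|\nabla H(\hat x)\|\geqslant\rho/8$.*

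*Proof.* Draw the $u_j$ independently and uniformly from the sphere. For any fixed $z$,

$$\mathbb P(\|z-u_j\|\leqslant\rho)\leqslant\rho^{m-1}.\tag{12}$$

Indeed, this cap is part of the boundary of a convex body contained in a ball of radius $\rho$, and surface area is monotone under inclusion of convex bodies.

Treat the output as query number $N+1$. Consider a simulated run with an even counter, starting at $k_1=2$, in which query $t$ is answered using the level-$k_t$ versions.

- In Case I, the counter increases by 2 after a call $(i,x)$ if the Bernoulli bit of $\tilde u_{k_t}$ in sample $i$ equals 1.
- In Case II, it increases by 2 after every $n_0=\lfloor\delta^{-2}/8\rfloor$ calls.

The simulation stops if the counter exceeds $2J$.

*The counter rarely exceeds $2J$.* In Case II this cannot happen before the output, since $N+1\leqslant Jn_0$.

In Case I, condition on all the $u_j$, on the algorithm's own randomness, and on the bits used in earlier answers. If the bit tested at time $t$ was used before, it was used at the same level and must be 0. Otherwise it is independent of this history. So each call increases the counter with conditional probability at most $\theta$. Since $J\geqslant\delta^{r-\bar\gamma}/2$, the probability of $J$ increases is at most $N\theta/J\leqslant1/4$.

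*Queries rarely get ahead of the counter.* Let $E_{t,j}$ be the event that $k_t\leqslant j$ and query $t$ of the simulation reaches $j$. We claim that $\mathbb P(E_{t,j})\leqslant\rho^{m/4}$.

In Case I, fix all bits, the algorithm's randomness, and all hidden vectors except $u_j$. By Lemma 7(d), an answer at level $k\leqslant j$ can involve $u_j$ only if $k=j$ and the tested bit is 1. The counter then passes $j$ before the next query. Thus the queries made while $k_t\leqslant j$ do not depend on $u_j$, and (12) proves the claim.

In Case II, query $t$ is independent of $u_j$ if $j>k_t$, so (12) applies again. Let $j=k_t$, and condition on everything except $u_j$ and its noisy copies. The query depends on at most $n_0$ of these copies. Listed in order of first use, and padded to length $n_0$, they are i.i.d. given $u_j$.

Compare their law with the reference law under which their directions are uniform and independent of $u_j$. Under the reference law, $E_{t,j}$ has probability at most $\rho^{m-1}$, and the likelihood ratio has second moment
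$$(1+m\delta^2)^{n_0}\leqslant e^{m/8}\leqslant\rho^{-m/4}.$$
The Cauchy–Schwarz inequality and $m\geqslant4$ give $\mathbb P(E_{t,j})\leqslant(\rho^{m-1-m/4})^{1/2}\leqslant\rho^{m/4}$.

*Conclusion.* By (10) and $J\leqslant1/\delta$, the union of the events $E_{t,j}$ has probability at most $2J(N+1)\rho^{m/4}\leqslant2\delta\leqslant1/4$. So with probability at least $1/2$, none of them occurs and $k_{N+1}\leqslant2J$. In that case Lemma 7(d) shows by induction that the simulated and true runs coincide, and the output does not reach $2J$. Lemma 7(a) gives the stated bound on average over the $u_j$, and hence for some choice of them. □

### 5.3 Oracle complexity

**Theorem 2 (lower bounds)** *Let $p\in(1,2]$ and $q\in[p,\infty]$. Under Assumptions 1–4, for all sufficiently small $\epsilon$,*
$$N_{\rm SCO}(\epsilon)\geqslant c\,\epsilon^{-\bar\gamma}.$$
*If $q=p$ or $\bar\gamma\in\{3,r\}$, the same bound holds for $N_{\rm SO}(\epsilon)$.*

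*Proof.* First let $\bar\gamma=r$. It suffices to treat SO. Put $\theta=(8\epsilon)^r$, let $\iota$ be Bernoulli with mean $\theta$, and consider on $\mathbb R$ the two problems
$$f_\pm(x;\iota)=\tfrac12\operatorname{hub}(|x|)\pm4\epsilon\iota x/\theta.$$
Both satisfy the assumptions for small $\epsilon$, since the gradient noise has $L^p$ norm at most $8\epsilon\theta^{-1/r}=1$. Couple the two runs. With at most $1/(2\theta)$ calls, the probability of seeing only zero bits is at least $1/2$, and on this event the outputs agree. Since $|F_+'|+|F_-'|\geqslant8\epsilon$ everywhere, one of the two expected errors is at least $2\epsilon$.

Now let $\bar\gamma>r$. Take $\rho=1/2$ and $m=\lceil(4\bar\gamma+8)\log_2(1/\delta)\rceil$, so that (10) holds for small $\delta$. Define
$$g(x;\phi)=\big(x,\ \delta\tilde U(x;\phi)\big),\qquad f(x,w)=F(x,w)=h(x)+25\operatorname{hub}\big(\|B(x)-w\|/5\big).$$
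Since $\|B-\delta U\|\leqslant5$, we have $F\circ G=\delta H$. By Lemma 7(a) and (c), Assumptions 1–4 hold with an absolute constant $K$ in place of 1. The identity block of $\nabla g$ contributes nothing to Assumptions 3 and 4.

Every call to this problem can be answered by one call to the oracle of Section 5.2. After the rescaling (3), Lemma 8 gives an expected gradient norm of at least $\delta/(16K^3)$. Taking $\delta=32K^3\epsilon$ proves the first statement.

Finally, suppose $\bar\gamma>r$ and either $q=p$ or $\bar\gamma=3$. Then $\lambda=1$. With the same $\rho$ and $m$, use the single-level sample function
$$\delta H-\delta\langle\tilde U-U,B\rangle=h+\tfrac12\|B\|^2-\delta\langle\tilde U,B\rangle+\tfrac{\delta^2}2\sum_k\nu_k^2.$$
Its mean is $\delta H$, and the right side shows that the oracle of Section 5.2 determines its gradient. Its noise is $-\delta\sum_k\nu_k^2\chi(x_k)\langle\tilde u_k-u_k,x_k\rangle$, and $\delta\|\tilde u_k-u_k\|_{L^q}\leqslant2$ by (11). Lemma 7 therefore gives the assumptions with an absolute constant. Divide the sample function by this constant and apply Lemma 8. □

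These instances have dimension $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$. We can now compare the two problem classes.

**Corollary 1 (the price of composition)** *Let $\mathcal R$ be the region (2), and let $\epsilon$ be sufficiently small. If $(p,q)\in\mathcal R$, then $\gamma(\bar q)>\gamma(q)$ and*
$$\frac{N_{\rm SCO}(\epsilon)}{N_{\rm SO}(\epsilon)}\geqslant\frac{c\,\epsilon^{-(\gamma(\bar q)-\gamma(q))}}{\ell_q(\epsilon)}.$$
*If $(p,q)\notin\mathcal R$, this ratio is at most $C\ell_{\bar q}(\epsilon)$.*

*Proof.* Consider $2+r/\bar q=(3+r+r/q)/2$. It exceeds $2+r/q$ exactly when $q>p$. It exceeds 3 exactly when $3/p+1/q>2$, and it exceeds $r$ exactly when $3/p-1/q<2$. Hence $\gamma(\bar q)>\gamma(q)$ in $\mathcal R$. Outside $\mathcal R$, either $q=p$ or $\bar\gamma\in\{3,r\}$. Theorems 1 and 2 give both conclusions. □

The outer function in Theorem 2 is unknown to the algorithm and changes with $\epsilon$. Neither feature is needed for the separation.

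**Theorem 3 (a fixed convex outer function)** *Suppose $\bar\gamma>r$, which holds throughout $\mathcal R$. For every $\gamma'<\bar\gamma$ there is an $n$, independent of $\epsilon$, with the following property. Problems that satisfy Assumptions 1–4, with $d$ unrestricted and with the known outer function*
$$F(y_0,y)=\tfrac12\big(y_0+\operatorname{hub}(\|y\|)\big),\qquad(y_0,y)\in\mathbb R\times\mathbb R^{n-1},$$
*require $\Omega(\epsilon^{-\gamma'})$ calls in the worst case.*

*Proof.* Fix $m=n-1\geqslant4$ and take $\rho=\delta^{(4\bar\gamma+8)/m}$. Then (10) holds for small $\delta$. Let $\Gamma=C_1\sqrt n\,\rho^{-2}$ for a large absolute constant $C_1$, and put
$$g(x;\phi)=\big(\Gamma^{-2}h(x),\ \Gamma^{-1}(B(x)-\delta\tilde U(x;\phi))\big).$$
The second component of $G$ stays in the unit ball, so $\Psi=\delta H/(2\Gamma^2)$. A matrix with $n$ rows has Frobenius norm at most $\sqrt n$ times its operator norm. Lemma 7 thus gives Assumptions 1–4.

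By Lemma 8, every algorithm with at most $\delta^{-\bar\gamma}/32-1$ calls has, on some instance,
$$\mathbb E\|\nabla\Psi(\hat x)\|\geqslant\frac{\rho\delta}{16\Gamma^2}=\frac{\delta^{1+(20\bar\gamma+40)/m}}{16C_1^2n}.$$
Choose $\delta$ so that the right side equals $2\epsilon$. The resulting exponent is $\bar\gamma m/(m+20\bar\gamma+40)$, which exceeds $\gamma'$ for large $m$. □

For example, take $p=4/3$ and $q=2$. Every single-level problem in the class can be solved with $\mathcal O(\epsilon^{-4})$ calls. Composition with one fixed convex function can raise the requirement to $\Omega(\epsilon^{-4.49})$, and $\mathcal O(\epsilon^{-4.5})$ calls always suffice.

## 6 Conclusions

Under Assumptions 1–4, composition replaces the smoothness index $q$ in the complexity exponent by the harmonic mean of $p$ and $q$. This has no effect at $p=2$ or at $q=p$, which explains why earlier variance-reduced compositional rates matched the single-level ones. Throughout the region $\mathcal R$ it has a polynomial cost that no algorithm can avoid.

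We have not determined whether the factor $\sqrt{\log(1/\epsilon)}$ on the critical curve is necessary, and we have not optimized the dependence on the problem constants. The algorithm uses knowledge of $p$ and $q$ and may store $\mathcal O(\epsilon^{-r})$ past observations, so its optimality concerns oracle calls only.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[3] E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. *arXiv:2605.15350*, 2026.

[4] T. Chen, Y. Sun, and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Transactions on Signal Processing*, 69:4937–4948, 2021.

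[5] A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. In *Advances in Neural Information Processing Systems*, volume 34, 2021.

[6] A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

[7] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113:182–201, 2018.

[8] B. Elesedy and M. Hutter. U-Clip: On-average unbiased stochastic gradient clipping. *arXiv:2302.02971*, 2023.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

[10] A. Fradin, A. Sadiev, L. Condat, and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. *arXiv:2512.18713*, 2025.

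[11] S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1):960–979, 2020.

[12] Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. *arXiv:2609.21905*, 2026.

[13] C. Han, X. Wang, P. Xu, and J. Zhang. Non-convex stochastic compositional optimization under heavy-tailed noise. Preprint, January 2026.

[14] F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. In *International Conference on Artificial Intelligence and Statistics*, volume 258, 2025.

[15] Z. Liu, J. Zhang, and Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. In *Conference on Learning Theory*, pages 2266–2290, 2023.

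[16] L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13:115–162, 1959.

[17] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

[18] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. *arXiv:2610.03638*, 2026.

[19] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? In *Advances in Neural Information Processing Systems*, volume 33, 2020.

[20] J. Zhang and L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM Journal on Optimization*, 31(2):1131–1157, 2021.

[21] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. *arXiv:2011.10076*, 2020.

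[22] Adaptive variance reduction under heavy-tailed gradient noise. *arXiv:2612.48054*.
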